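# Nearest-neighbour dispatching with Euclidean setup times: an unstable distribution and the effect of random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dispatching when operations have positions in $\mathbb R^d$, setup times are proportional to distances, and durations are i.i.d. between two positive bounds. We show that the nearest-neighbour rule (the greedy server) and the minimum start time rule MINSTART can be unstable on one machine with Poisson releases and i.i.d. positions, at any load and in any dimension $d\ge1$. The counterexample needs large setup times and a specially built law, which has a smooth density and a compact, disconnected support. In an $m$-machine flow shop with one such law per machine, MINSTART loses a factor arbitrarily close to $m$, which is asymptotically the worst possible. Choosing a uniformly random operation with a small probability $\alpha>0$ removes both failures for positions in any fixed bounded set. The machine is then stable at any given load below one, and the flow-shop makespan is asymptotically within a factor $1+O(\alpha)$ of the optimum. The case of the pure rule with uniform positions in a square remains open.

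## Introduction

When setup times depend on the sequence, a natural priority rule selects the operation that can start first. Artigues, Lopez and Ayache (2005) call this rule MINSTART and find it to be the most effective of nine rules for the job-shop problem with sequence-dependent setup times. Their test set includes instances in which each operation has random coordinates and setup times are Euclidean distances.

Their experiments separate two ways of using the rule. The non-delay schedule generation scheme (SGS) always obeys MINSTART. After 10000 passes it is still about 8% above the best solutions found. The semi-active SGS, allowed to disobey the rule with probability $\alpha=1/20$, comes within 1%. The authors suggest that MINSTART takes good decisions on the whole but needs some diversification. This raises two questions. Can the pure rule be seriously wrong on large random instances? Can a small amount of randomness be proved to correct it?

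The first question is close to an old problem of queueing theory. A machine that always moves to the nearest waiting operation is known as a greedy server. Coffman and Gilbert (1987) conjectured that, with uniform positions on a circle, it is stable whenever the processing load is below one, however slowly it moves. The intuition is that a long queue produces short moves.

Foss and Last (1996) proved stability for greedy routing among finitely many stations. Altman and Levy (1994) proved it for a gated variant in a convex region, and Leskelä and Unger (2012) for a variant that scans from random points. The conjecture on the circle was established by Rolla and Sidoravicius (2017). In the plane, the rule was simulated by Bertsimas and van Ryzin (1991), and its stability is described as unknown by Pavone, Frazzoli and Bullo (2011). We refer to Rojas-Nandayapa, Foss and Kroese (2011) for a survey. Kumar and Seidman (1990) showed that rules which avoid setups can be unstable in networks, but their examples rely on feedback between machines. We know of no earlier unstable greedy server with i.i.d. positions in a bounded Euclidean set.

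We construct such a server in every dimension, including the line and the circle (Theorem 1). The load can be arbitrarily small, provided that the setup magnitude is large. The position law can be chosen so that almost all the throughput is lost. It can also be chosen arbitrarily close to the uniform law on a cube, in which case a small positive fraction is lost. Thus the stability theorems for finitely many stations and for the uniform circle do not extend to general position laws.

Placing one such law on each downstream machine of a flow shop makes MINSTART lose a factor close to the number of machines, whatever the number of passes (Theorem 2). In contrast, a single pass with a small $\alpha>0$ is asymptotically near-optimal in flow shops with positions in a fixed bounded set. The same modification stabilizes the single machine (Theorems 3 and 4). On our instances, the asymptotic performance of the heuristic is therefore discontinuous at $\alpha=0$.

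Section 1 defines the models and the rules. Section 2 contains the counterexample, and Section 3 the analysis of random sampling. Section 4 discusses what remains open.

## 1. Dispatching with Euclidean setup times

Each operation $o$ has a position $x_o\in\mathbb R^d$ and a duration $p_o$. Durations are i.i.d. in $[1,P]$, have mean $\bar p$, and are independent of all other data. Each machine has an initial position and a setup magnitude $\sigma>0$. The setup time between two operations of the machine is

$$s_{a,b}=\sigma\,|x_a-x_b|,$$

and initial setup times are defined in the same way. Positions lie in a fixed bounded set, and $\Delta$ denotes an upper bound on all setup times.

*The flow shop*

There are $n$ jobs, each visiting machines $1,\dots,m$ in this order, and $N=nm$ operations. An operation is *available* if it is unscheduled and its job predecessor, if any, is scheduled. Its release time $r_o$ is the completion time of this predecessor, or 0 on machine 1. Suppose that the last operation $a$ scheduled on its machine completes at time $c$. Setups may be performed in advance, so the earliest appending start time of $o$ is

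$$\mathrm{ESA}_o=\max(r_o,\;c+s_{a,o}).\tag{1}$$

*Definition 1*

At each of its $N$ steps, the heuristic MINSTART($\alpha$) selects an available operation and appends it at time $\mathrm{ESA}_o$. With probability $\alpha$ the step is *random*, and the operation is drawn uniformly among the available ones. Otherwise the step is *greedy*, and an operation minimizing (1) is selected. Ties are broken without looking at durations.

This is the semi-active SGS with random sampling of Artigues, Lopez and Ayache (2005), with the random choice taken to be uniform. MINSTART(0) is their type 1 non-delay SGS. We write $C_{\max}$ for the makespan obtained and $C^*_{\max}$ for the optimum.

*The single machine*

Here operations are released over time, with positions drawn independently from a law $\mu$. A released operation is *waiting* until it starts and *unfinished* until it completes. We consider two rules.

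- The nearest-neighbour rule NN moves, after each completion, to the nearest waiting operation. If there is none, it stays in place until the next release.
- The rule MINSTART takes the operation minimizing (1) among all those not yet started.

Ties are broken in order of release. Both rules have the following property.

**(G)** If $a$ completes at time $c$ and $o$ is waiting at that time, then the next operation starts no later than $c+s_{a,o}$. In particular, it is no farther from $a$ than $o$ is.

Moreover, whenever an operation is waiting, some operation starts within $P+\Delta$ time units.

In a flow shop, MINSTART(0) applies the single-machine rule MINSTART on every machine. Indeed, the triangle inequality implies that the smallest value of (1) never decreases from one step to the next. An operation that is not yet available is therefore released after the start time being selected, and cannot do better.

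*Release processes*

We use two kinds of release processes: Poisson processes of rate $\lambda$, and fixed sequences whose first term and successive differences lie in $[1,G]$. Under both rules, start and completion times are stopping times for the history consisting of all durations and of the releases and positions observed so far.

By Chernoff's bound, there is a constant $\kappa>0$, depending only on $\lambda$ or $G$, with the following properties. Let $S$ be a stopping time and let $Y$ be a set with $\mu(Y)=q$. Let $N_Y(I)$ count the releases in $Y$ during the interval $I$. Conditionally on the history at $S$, for all $x\ge 2/\kappa$ and $H>0$,

$$\mathbb E\,N_Y(S,S+1]\le q/\kappa,\tag{2}$$

$$\Pr\big(N_Y(S,S+x]\le\kappa qx\big)\le e^{-\kappa qx},\tag{3}$$

$$\Pr\big(N_Y(I)=0\text{ for some interval }I\subseteq(S,S+H]\text{ of length }x\big)\le \frac{2H}{x}\,e^{-\kappa qx/2}.\tag{4}$$

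For (4), cut the range into intervals of length $x/2$.

## 2. Instability of the pure rules

### 2.1. The position law

The law consists of a main region, an infinite chain of small clusters, and a remote ball $D$. The machine can go to $D$ only when nothing is waiting elsewhere. Each cluster acts as a one-way valve: if the machine enters it while it holds many operations, the machine is very likely to be sent back along the chain to the main region. It then stays there long enough for the clusters to fill again.

Fix $d$, $P$, $\kappa$, a number $w\in(0,1)$, and a compactly supported law $\nu$ on $\mathbb R^d$ that is not a point mass. In Sections 2.1 to 2.3, the symbols $O(\cdot)$ and $o(1)$ refer to $\sigma\to\infty$ and depend only on these data.

*Level 0*

Choose $u>0$ such that $\nu$ is supported in the ball $B_0$ of radius $u/20$ around the origin. This ball is *level 0*, and $\mu$ equals $w\nu$ on it. Fix two sets $V,V'\subseteq B_0$ of positive $\nu$-measure at positive distance from each other. Put

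$$\ell=\sigma\,\mathrm{dist}(V,V')\le u\sigma/10 .$$

*Levels $j\ge1$*

Define

$$u_j=u\Big(\frac{101}{j+100}\Big)^2,\qquad M_j=\sigma^2\,2^{\sqrt j},\qquad z_1=20u,\qquad z_{j+1}=z_j+9u_j+20u_{j+1}.$$

Note that $u_{j+1}\ge0.98\,u_j$. *Level $j$* consists of four balls of radius $u_j/20$, called *stations*, centred on the first coordinate axis as shown in Table 1.

*Table* 1. The stations of level $j$

| Station | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Centre | $z_j$ | $z_j+4u_j$ | $z_j+7u_j$ | $z_j+9u_j$ |
| Mass under $\mu$ | $M_j^{-1}$ | $M_j^{-1}$ | $M_j^{-5}$ | $M_j^{-8}$ |

All levels lie within distance $3000u$ of the origin. An operation is *within depth $j$* if it belongs to one of the levels $0,\dots,j$.

*The remote ball*

The remaining mass, which is $1-w-O(\sigma^{-2})$, is placed in a ball $D$ of radius at most $u/20$ centred at $-4000u$ on the same axis. We take $\Delta=8000u\sigma$ and put $h=P+\Delta=O(\sigma)$.

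The lemmas below hold however the mass is spread inside each station and inside $D$. If we use scaled copies of one smooth bump, then $\mu-w\nu$ has a $C^\infty$ density, because the masses decrease faster than any power of the radii.

*Lemma* 1

Suppose that an operation has just completed.

(a) If it is within depth $j$ and level $j$ has a waiting operation, then the next operation is within depth $j$. If it belongs to level $j$ itself, so does the next one.

(b) Suppose that it belongs to level $j\ge1$. If station 3 of this level has a waiting operation, then station 2 can be followed only by 2 or 3, station 3 only by 3, and station 4 only by 3 or 4. If station 4 has a waiting operation, then station 3 can be followed only by 3 or 4, and station 4 only by 4.

(c) Suppose that it belongs to station 1 or 2 of level $j\ge1$. Let $Y$ be station 4 of level $j-1$, or $B_0$ if $j=1$. If $Y$ has a waiting operation, then the next operation belongs to $Y$ or to level $j$.

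*Proof*

We apply (G) in each case. Seen from any level, every level is nearer than $D$.

A level $j\ge1$ has diameter $9.1u_j$ and is more than $19u_j$ away from all other levels. The corresponding numbers for level 0 are $0.1u$ and $19u$. Seen from a level $i<j$, points deeper than level $j$ are at least $19u_j$ farther along the axis than points of level $j$. Their transverse offsets differ by at most $0.1u_j$ and are smaller than the axial distances. This proves (a).

The distances between consecutive centres of level $j$ are $4u_j$, $3u_j$ and $2u_j$. Replacing centres by points of the stations changes a distance by at most $0.1u_j$. This proves (b).

From station 2, the points of $Y$ are within $24.2u_j$. All other points outside level $j$ are at least $(5+19.6-0.1)u_j=24.5u_j$ away. From station 1, the corresponding bounds are $20.2u_j$ and $21.8u_j$. This proves (c).

□

### 2.2. Leaving one level

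*Definition 2*

A level $j\ge1$ is *armed* if it contains at least $M_j^9$ unfinished operations.

Suppose that an operation of level $j\ge1$ starts at a stopping time $S$. By Lemma 1(a), the machine stays at this level until the first completion time $T$ at which the level has no waiting operation. We call $[S,T]$ a *visit*. In view of Lemma 1(c), we want the visit to end at station 1 or 2. This must be true however large the initial backlog is.

*Lemma* 2

Suppose that, at time $S$, either

(A) level $j$ is armed, or

(B) the starting operation belongs to station 4, and station 2 has a waiting operation.

Then, with conditional probability $1-O(\sigma/M_j)$, the last operation of the visit belongs to station 1 or 2, and no operation of level $j$ is released in $(T,T+\Delta]$.

*Proof*

Write $M=M_j$.

*Step 1: the remaining length of a visit.* Let $\zeta\in[S,T]$ be a stopping time at which the level has at most $z$ unfinished operations. Each operation of the visit takes at most $h$ time units, including the gap before it. For $T'=\min(T,\zeta+K)$ with $K$ fixed, inequality (2) gives

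$$\mathbb E(T'-\zeta)\le hz+\frac{4h}{\kappa M}\big(\mathbb E(T'-\zeta)+1\big).$$

For large $\sigma$ the coefficient $4h/(\kappa M)$ is at most $1/2$. Letting $K\to\infty$, we obtain

$$\mathbb E(T-\zeta)\le2hz+1.\tag{5}$$

In particular, $T$ is finite. By (2), a release at the level in $(T,T+\Delta]$ has probability $O(\sigma/M)$.

*Step 2: a wrong ending requires irregular releases.* For a time $t$ and a number $L\ge1$, consider the following conditions on the releases at level $j$.

1. Station 3 has a release in $(t,t+L/4]$.
2. Station 2 has more than $\kappa L/(4M)$ releases in $(t+L/4,t+L/2]$.
3. Station 1 has a release in every subinterval of $(t,t+2L]$ of length $\kappa L/(4M)$.

Let $t$ be a stopping time. For large $\sigma$, (3) and (4) give

$$\Pr(\text{2 or 3 fails})\le3e^{-L/M^3},\qquad \Pr(\text{1, 2 or 3 fails})\le6e^{-L/M^6}.\tag{6}$$

Indeed, the first bound is trivial for $L<M^3$. For larger $L$, the probability is at most $e^{-\kappa L/(4M)}+(16M/\kappa)e^{-\kappa^2L/(8M^2)}$. The second bound is trivial for $L<M^6$. For larger $L$, condition 1 fails with probability at most $e^{-\kappa L/(4M^5)}$.

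Let $y$ be the last operation of the visit and put $t=\max(r_y,S)$. Let $L\in\{1,2,4,\dots\}$ satisfy $L\le T-t<2L$. We claim that:

- if $y$ belongs to station 3, then condition 2 or 3 fails;
- if $y$ belongs to station 4, then condition 1, 2 or 3 fails.

Suppose the contrary. The operations counted in condition 2 are released before $T$, so they are all processed during the visit, before $y$. Let $a$ be the first of them to start. We show that no operation of station 1 comes after $a$ in the visit.

If $y$ belongs to station 3, this follows from Lemma 1(b), since $y$ is waiting. If $y$ belongs to station 4, let $y'$ be an operation given by condition 1. Since $y$ is waiting, any operation of station 3 completed after time $t$ is followed only by operations of stations 3 and 4. Hence $y'$ cannot precede $a$, and it is waiting when $a$ completes. By Lemma 1(b), the machine stays at station 2 until it moves to station 3. From then on it uses only stations 3 and 4.

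Station 1 has no waiting operation at time $T$. It therefore has no release between the start of $a$ and $T$. This interval contains the processing of more than $\kappa L/(4M)$ operations, each of duration at least 1. This contradicts condition 3 and proves the claim.

*Step 3: the last operation is released after $S$.* At time $t$ the level has at most $2L+1\le3L$ unfinished operations, since they all complete before $t+2L$.

For each fixed $L$, let $\zeta_L$ be the first time of the visit at which there are at most $3L$ unfinished operations. The release of $y$ lies in $(\zeta_L,T]$ for the value of $L$ associated with $y$. By (2) and (5), a station of mass $q$ has $O(qhL)$ expected releases in this interval. Each release time is a stopping time, so (6) applies to it. The probability that $y$ is released after $S$ and belongs to station 3 or 4 is therefore at most

$$\sum_{L=1,2,4,\dots}O(hL)\Big(M^{-5}e^{-L/M^3}+M^{-8}e^{-L/M^6}\Big)=O(h/M^2).$$

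*Step 4: the last operation is released by time $S$.* Now $t=S$. In case (A), the visit lasts at least $M^9$, so $L\ge M^9/2$. By the claim and (6), an ending at station 3 or 4 has probability at most $\sum_{L\ge M^9/2}6e^{-L/M^6}=O(1/M)$, the sum being over powers of two.

In case (B), such an ending is impossible. By Lemma 1(b), the machine would remain in stations 3 and 4 until $y$ completes, and the operation waiting at station 2 would not be processed.

□

### 2.3. Confinement of the machine

*Definition 3*

A stopping time $S$ is a *good entry* if an operation of level 0 starts at $S$ and both $V$ and $V'$ have had a release in $(S-\ell/4,S]$.

*Lemma* 3

Suppose that an operation of an armed level $j$ starts at a stopping time $S$. With conditional probability $1-o(1)$, uniformly in $j$, the machine stays within depth $j$ until a good entry occurs.

*Proof*

The visit lasts at least $M_j^9$. For large $\sigma$, the ball $B_0$ and all stations of levels $1,\dots,j-1$ have mass at least $M_j^{-8}$. By (3), each of them has a release in $(S,S+M_j^9]$, except with probability at most $4je^{-\kappa M_j}=o(1)$. These operations wait until the machine reaches their level.

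Apply case (A) of Lemma 2. If its conclusion holds, the next operation is not at level $j$, because by (G) it starts within $\Delta$ of the end of the visit. By Lemma 1(c), it belongs to station 4 of level $j-1$, or to $B_0$ if $j=1$. In the former situation, case (B) of Lemma 2 applies at level $j-1$.

Continuing in this way, the machine reaches level 0, except with a further probability of $\sum_{i\le j}O(\sigma/M_i)=O(1/\sigma)$.

Let $T$ be the end of the visit to level 1. The entry into level 0 takes place in $[T+19u\sigma,\,T+\Delta]$. By (4), with probability $1-o(1)$, both $V$ and $V'$ have a release in every subinterval of $(T,T+\Delta]$ of length $\ell/4$. The entry is then good.

□

The next proof uses an induction over scales, a standard device in probability. Each block of levels holds the machine back long enough for the next block to become armed.

*Lemma* 4

After a good entry, with conditional probability $1-o(1)$, no operation of $D$ ever starts.

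*Proof*

Put $L_0=0$ and $L_k=2^k\lceil\sigma\rceil$ for $k\ge1$. Put $\tau_k=2M_{L_{k+1}}^{11}$ for $k\ge0$. *Block $k$* consists of the levels $L_{k-1}+1,\dots,L_k$.

Consider the conditional probability that an operation not within depth $L_k$ starts during the $H$ time units following a good entry. Let $\eta_k(H)$ be its supremum over all good entries and histories, and put $\eta_k=\eta_k(\tau_k)$. Since $\tau_k\to\infty$, it suffices to prove that $\sup_k\eta_k=o(1)$.

*The case $k=0$.* Let $S$ be a good entry. The number $\ell$ is proportional to $\sigma$, whereas $\tau_0=2^{O(\sqrt\sigma)}$. By (4), with probability $1-o(1)$, both $V$ and $V'$ have a release in every subinterval of $(S,S+\tau_0]$ of length $\ell/4$. As the entry is good, both then have a release in $(c-\ell/2,c]$ for every $c\in[S,S+\tau_0]$.

Consider a completion at such a time $c$. The machine is at least $\ell/2$ setup time units away from one of $V$ and $V'$. By the triangle inequality, no operation of that set has started during $(c-\ell/2,c]$. Hence level 0 has a waiting operation, and the machine stays there by Lemma 1(a). Thus $\eta_0=o(1)$.

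*The induction step.* Let $k\ge1$. Call a time *safe* if an operation within depth $L_{k-1}$ starts at that time and all levels of block $k$ are armed. Put

$$\varepsilon_k=\sum_{j\text{ in block }k}e^{-\kappa M_j^{10}} .$$

We first observe the following fact.

(∗) After a good entry $S$, with probability at least $1-\eta_{k-1}-\varepsilon_k$, a safe time occurs before the machine leaves depth $L_{k-1}$.

Indeed, except with probability $\eta_{k-1}$, the machine stays within that depth until $S+\tau_{k-1}$. By (3), except with probability $\varepsilon_k$, every level $j$ of the block has more than $\kappa M_j^{10}\ge M_j^9$ releases in the first half of this period. Some operation starts within the next $h\le\tau_{k-1}/2$ time units, and its start time is safe.

Assume now that $\eta_{k-1}+\varepsilon_k\le1/4$. Let $R$ be a safe time and $R'$ the next one, possibly infinite. For $L_{k-1}<j\le L_k+1$, let $S_j$ be the first time after $R$ at which an operation not within depth $j-1$ starts.

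For $j\le L_k$, level $j$ is untouched between $R$ and $S_j$, so it is still armed at $S_j$. By Lemma 1(a), the operation starting at $S_j$ belongs to this level. Condition on any history up to $S_j$ in which $S_j<R'$. Lemma 3 followed by (∗) shows that $R'<S_{j+1}$ with probability at least $1/2$, for large $\sigma$. Hence

$$\Pr(S_{L_k+1}<R')\le2^{-(L_k-L_{k-1})}\le2^{-L_k/2}.$$

Start times are at least 1 apart, so a period of length $H$ contains at most $H+1$ safe times. Using (∗) to obtain the first one, we get

$$\eta_k(H)\le\eta_{k-1}+\varepsilon_k+(H+1)\,2^{-L_k/2}.\tag{7}$$

Finally, $\tau_k=2\sigma^{22}\,2^{11\sqrt{2L_k}}$ for $k\ge1$, so that

$$\eta_0+\sum_{k\ge1}\Big(\varepsilon_k+(\tau_k+1)2^{-L_k/2}\Big)=o(1).$$

For large $\sigma$ this sum is at most $1/4$. The assumption made above then holds for every $k$ by induction, and (7) gives $\sup_k\eta_k=o(1)$.

□

### 2.4. Consequences for one machine and for the flow shop

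*Theorem* 1

Consider one machine with Poisson releases and load $0<\lambda\bar p<1$. Let $d\ge1$, let $\nu$ be a compactly supported law on $\mathbb R^d$ other than a point mass, and let $w,\varepsilon>0$ satisfy $w+\varepsilon<1$.

For every sufficiently large $\sigma$, there are a law $\mu=w\nu+\mu'$, where $\mu'$ has a compactly supported $C^\infty$ density, and a ball $D$ with $\mu(D)\ge1-w-\varepsilon$, such that the following holds. Under NN, and under MINSTART, almost surely only finitely many operations of $D$ are ever processed. In particular, the number $Z(t)$ of waiting operations satisfies

$$\liminf_{t\to\infty}\frac{Z(t)}{t}\ge\lambda(1-w-\varepsilon)\quad\text{almost surely.}$$

*Proof*

Take the law of Section 2.1, with $\sigma$ large enough for the probability in Lemma 4 to be at least $1/2$. Choose the radius of $D$ so small that $\lambda(\bar p+\sigma\,\mathrm{diam}\,D)<1$.

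By (G), the machine does not leave $D$ while an operation of $D$ is waiting. By the strong law of large numbers, such a period cannot last forever. Hence, if infinitely many operations of $D$ are processed, infinitely many of them start while no other operation of $D$ is waiting.

Let $S_0$ be such a start time. With a probability $\delta>0$ that does not depend on the history, there is no release in $D$ during $(S_0,S_0+h]$, while both $V$ and $V'$ have a release in each of its subintervals of length $\min(1,\ell/4)$.

On this event, level 0 has a waiting operation at the next completion. It is the level nearest to $D$. By (G), the next operation belongs to level 0 and starts in $[S_0+\ell,\,S_0+h]$. This is a good entry.

By Lemma 4, at each time $S_0$ the conditional probability that only finitely many operations of $D$ are processed is at least $\delta/2$. By Lévy's zero-one law, these conditional probabilities converge to the indicator of that event. The event therefore has probability one. The bound on $Z(t)$ follows by counting the releases in $D$.

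□

If $\nu$ has a smooth density and $w+\varepsilon$ is small, then $\mu$ has a smooth density and almost all the throughput is lost. If $\nu$ is uniform on a cube and $w$ is close to 1, then $\mu$ is within total variation distance $1-w$ of that uniform law. For $d=1$, placing the support in an arc shorter than a half-circle gives an unstable greedy server on the circle.

*Theorem* 2

Let $m\ge2$, $d\ge1$ and $0<\varepsilon<1$. One can choose, for each machine of the flow shop, a magnitude, an initial position and a compactly supported $C^\infty$ density, none depending on $n$, with the following property. If positions are drawn independently from these densities and $n$ is large enough, then with probability at least $1-\varepsilon$ every schedule obtainable by MINSTART(0) satisfies

$$C_{\max}\ge(m-\varepsilon)\,C^*_{\max}.$$

Conversely, for fixed magnitudes and arbitrary positions in a fixed bounded set, every such schedule satisfies $C_{\max}\le(m+o(1))\,C^*_{\max}$ as $n\to\infty$.

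*Proof*

Since positions have densities, ties in (1) between operations of the same machine have probability zero. Ties between different machines do not affect the schedule. The schedule is thus almost surely unique. Let $C_k$ be the time at which machine $k$ finishes.

We choose the data machine by machine, those of machine 1 being arbitrary. Put $G_1=0$ and $G_{k+1}=G_k+P+\Delta_k$, where $\Delta_k$ bounds the setup times of machine $k$. By induction, the first completion time on machine $k$ and the differences between successive completion times lie in $[1,G_{k+1}]$. For machine $k\ge2$, use the law of Section 2.1 with $G=G_k$, a smooth $\nu$, $w=\varepsilon/(4m)$, and a large magnitude $\sigma$. The machine starts at the origin.

Condition on the durations and on the positions of machines $1,\dots,k-1$. The release times on machine $k$ are now fixed, and its positions are still i.i.d. Extend the releases beyond $C_{k-1}$ to an infinite sequence with unit differences. This changes no start up to time $C_{k-1}$.

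By (4), with probability tending to one as $\sigma\to\infty$, both $V$ and $V'$ have a release in every subinterval of $(0,\Delta]$ of length $\ell/4$. Let $c=0$, or let $c\le\ell/4+P$ be a completion time at level 0. Then an operation of level 0 can start by time $c+u\sigma/10$, while any other operation needs a setup of at least $19u\sigma$. The machine therefore stays at level 0 up to and including its first start after time $\ell/4$. This start is a good entry.

By Lemma 4, we can choose $\sigma$ so that, with probability at least $1-\varepsilon/(2m)$, machine $k$ starts no operation of $D$ before time $C_{k-1}$. We can also ensure that $\mu(D)\ge1-2w$. The law of large numbers then gives

$$C_k\ge C_{k-1}+(1-2w)\,n\bar p-o(n).$$

Together with $C_1\ge n\bar p-o(n)$, this yields $C_{\max}\ge(m-\varepsilon/2)\,n\bar p-o(n)$. Theorem 4 below, whose proof does not use this section, shows that $C^*_{\max}/(n\bar p)\to1$ in probability. The first assertion follows.

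For the converse, cover the position set by finitely many cells, within each of which setup times are at most $r$. After time $C_{k-1}$, with $C_0=0$, all operations of machine $k$ are released. From then on, by (G), a gap longer than $r$ can follow a completion only if the cell of the completed operation has just been exhausted. So $C_k-C_{k-1}$ is at most the load of machine $k$ plus $rn+O(1)$. Every load lies between $n$ and $C^*_{\max}$, and $r>0$ is arbitrary.

□

*Few setup types*

The same loss occurs with $O(\log n)$ setup types per machine, ties being broken in order of release and then of job index. Take a two-point law for $\nu$, and replace each station and $D$ by its centre. Keep only the levels up to the first $L_k\ge4\log_2n$, and give the deleted mass to $D$. Lemmas 1 to 3 are unchanged for the remaining levels. All releases occur before time $Gn$, so inequality (7) with $H=Gn$ can be used in place of Lemma 4.

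## 3. The effect of random sampling

### 3.1. The moves following a random choice

The counterexample exploits the fact that a greedy machine reaches a backlog from its edge. A uniformly drawn operation is usually deep inside the backlog, and the greedy moves that follow it are short.

Given $r>0$, partition the position set of a machine into $\Gamma(r)$ cells, within each of which setup times are at most $r$. Fix an integer $K$. Among a set of candidate operations of this machine, call an operation *sheltered* if its cell contains at least $K$ other candidates released no later than itself.

*Lemma* 5

At most $K\Gamma(r)$ candidates are not sheltered. Suppose that a sheltered operation is selected and that the next $i\le K$ operations of its machine are selected greedily. Then each of these starts within $2^Kr$ of the preceding completion.

*Proof*

In each cell, only the first $K$ candidates in order of release can fail to be sheltered.

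Let $\delta_i$ be the setup time between the sheltered operation and the $i$-th operation after it, with $\delta_0=0$. Before the $i$-th selection, one of the $K$ other candidates of the cell is still waiting. By (G), which also holds for greedy steps in the shop, the gap is at most $\delta_{i-1}+r$. Hence $\delta_i\le2\delta_{i-1}+r$. It follows that $\delta_i\le(2^i-1)r$, and the gap is at most $2^{i-1}r$.

□

### 3.2. One machine

Modify NN or MINSTART as follows. At each completion that leaves a non-empty queue, with probability $\alpha$ the next operation is drawn uniformly among the waiting ones.

*Theorem* 3

Let releases be Poisson, and let $\mu$ be any law with bounded support in $\mathbb R^d$. If $\alpha>0$ and

$$\lambda(\bar p+\alpha\Delta)<1,$$

then the modified rule is stable: from every state, the expected time until the system is empty is finite.

*Proof*

A *cycle* runs from one random choice to the next, or until the system is empty. Its expected length is at most $(P+\Delta)/\alpha$.

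Suppose that a cycle begins with $Z$ waiting operations. The expected number of operations it processes lies between $(1-(1-\alpha)^Z)/\alpha$ and $1/\alpha$. By Lemma 5 and Wald's identity, its expected length is at most

$$\frac{\bar p}{\alpha}+\Delta+K2^Kr+\frac{\Delta}{\alpha}\Big((1-\alpha)^K+\frac{K\Gamma(r)}{Z}\Big).$$

The expected number of releases during the cycle is $\lambda$ times its expected length.

Choose $K$ large, then $r$ small, then $Z_0$ large. For $Z>Z_0$, the expected change of the queue over a cycle is then at most a negative constant $-\eta$. By optional stopping, the expected number of cycles needed to bring the queue down to at most $Z_0$ is at most $Z/\eta$.

From such a state, with probability $e^{-\lambda Z_0(P+\Delta)}$ there is no release for $Z_0(P+\Delta)$ time units, and the system empties. Otherwise, the queue at the next random choice has bounded mean, and we repeat the argument. The number of attempts is dominated by a geometric variable, and the attempts have uniformly bounded expected lengths.

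□

### 3.3. The flow shop

*Theorem* 4

Fix $m$, the magnitudes, and a bounded subset of $\mathbb R^d$ containing all positions. The positions may be arbitrary, provided that they are independent of the durations. There is a constant $K_0$, depending only on $m$, $P$ and $\Delta$, such that for every fixed $\alpha\in(0,1]$ one pass of MINSTART($\alpha$) satisfies

$$C_{\max}\le(\bar p+K_0\alpha)\,n$$

with probability tending to one as $n\to\infty$. Consequently $C^*_{\max}/(n\bar p)\to1$ in probability, and the heuristic is asymptotically within a factor $1+K_0\alpha/\bar p$ of the optimum.

*Proof*

In this proof, constants in $O(\cdot)$ depend only on $m$, $P$ and $\Delta$, and $o(n)$ is meant in probability. We may assume that there are at most $2\alpha N$ random steps.

The selection never depends on the duration of an unscheduled operation. On each machine, the durations in order of selection are therefore i.i.d. The last $v$ of them sum to $v\bar p+o(n)$, uniformly in $v$.

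*Step 1: the time disturbed by random steps.* Let $\theta_i$ be the smallest value of (1) before step $i$. This sequence is non-decreasing. Let $F_i$ be the largest completion time after step $i$, with $F_0=0$. A greedy step gives $F_i\le\max(F_{i-1},\theta_i+P)$, and a random step gives $F_i\le F_{i-1}+\Delta+P$.

Let $W$ be the union of the intervals $[\theta_i,F_i]$ over all random steps. The two inequalities show that each random step adds at most $2P+\Delta$ to the length $|W|$ of this set. They also give the second of the bounds

$$|W|=O(\alpha n),\qquad F_i\le\theta_i+P+|W|\quad\text{for all }i.\tag{8}$$

*Step 2: a machine with a long queue loses little time.* Fix a machine $k$ and put $\delta=3\alpha m$. Call a step *busy* if, before it, more than $\delta n$ operations of machine $k$ are available. We claim that, over any run of consecutive busy steps, the gaps preceding the operations appended on machine $k$ have total length $O(\alpha n)+o(n)$.

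Consider a busy step $i$, and let $c$ be the current completion time of machine $k$. We first show that $\theta_i\le c+\Delta$. This is clear for $k=1$. For $k\ge2$, at most two operations selected greedily on machine $k-1$ complete at or after $\theta_i$, since all of them start by $\theta_i$. At most $2\alpha N$ others were selected at random. As $\delta n=3\alpha N$, for large $n$ some available operation of machine $k$ is released before $\theta_i$. Its value of (1) is at least $\theta_i$, so $\theta_i\le c+\Delta$.

Hence a greedy gap is at most $\Delta$. A random gap consists of at most $\Delta$ time units followed by a part of $W$. Gaps on one machine are disjoint, so the random gaps have total length $O(\alpha n)$.

By Lemma 5, a greedy gap in the run is at most $2^Kr$, except in three cases:

- the operation is among the first $K$ of machine $k$ in the run;
- the $K$ preceding operations of machine $k$ in the run were all selected greedily;
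- one of these $K$ operations was selected at random and was not sheltered.

At most $n$ operations are available in the whole shop. A busy step is therefore a random selection on machine $k$ with conditional probability at least $\alpha\delta$. It is a random selection of an unsheltered operation with probability at most $K\Gamma(r)/(\delta n)$. Counting the last two cases over all busy steps, the expected number of exceptions is at most

$$K+n(1-\alpha\delta)^K+mK^2\Gamma(r)/\delta .$$

Choose $K$ large and then $r$ small. Markov's inequality shows that the greedy gaps have total length $o(n)$. This proves the claim.

*Step 3: comparison of consecutive machines.* Let $C_k$ be the time at which machine $k$ finishes. On machine 1, the busy steps form an initial run, after which at most $\delta n$ operations remain. Thus

$$C_1\le n\bar p+O(\alpha n)+o(n).$$

For $k\ge2$, let $i$ be the last step that is not busy for machine $k$ and before which machine $k-1$ has unscheduled operations. Let $v\ge1$ be their number. They all start at or after $\theta_i$, so

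$$C_{k-1}\ge\theta_i+v\bar p-o(n).$$

Before step $i$, machine $k$ has at most $v+\delta n$ unscheduled operations. Step $i$ is followed by a possibly empty run of busy steps. By (8) and Step 2, the completion time of machine $k$ at the end of this run is at most

$$\theta_i+(v+\delta n)\bar p+O(\alpha n)+o(n)\le C_{k-1}+O(\alpha n)+o(n).$$

By the choice of $i$, machine $k-1$ is then completely scheduled, and at most $\delta n$ operations remain on machine $k$. They are all released by time $C_{k-1}$, and each needs at most $P+\Delta$ further time units. Hence $C_k\le C_{k-1}+O(\alpha n)+o(n)$.

Summing over the machines, and absorbing $o(n)$ into $\alpha n$, gives the bound on $C_{\max}$. The load of machine 1 gives $C^*_{\max}\ge n\bar p-o(n)$. Since $\alpha$ can be taken arbitrarily small, $C^*_{\max}/(n\bar p)\to1$ in probability.

□

Table 2 collects the results. The entries for $\alpha=0$ concern the laws constructed in Section 2. Those for $\alpha>0$ hold for every fixed bounded position set.

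*Table* 2. The pure rule and random sampling

| | $\alpha=0$ | $\alpha>0$ |
|---|---|---|
| One machine, Poisson releases | can be unstable at any load | stable if $\lambda(\bar p+\alpha\Delta)<1$ |
| Flow shop, ratio to the optimum as $n\to\infty$ | arbitrarily close to $m$ | at most $1+K_0\alpha/\bar p$ |

## 4. Concluding remarks

A long queue does not force a greedy machine to make short setups, even when positions are i.i.d. and Euclidean. The backlog can be guarded by a chain of rarely used setup types, which sends the machine away each time it approaches. In the flow shops of Theorem 2, the type 1 non-delay schedule is almost surely unique, so repeating the non-delay SGS cannot help. An occasional uniform choice does help, because it places the machine inside the backlog. This gives a rigorous sense in which diversification around MINSTART is needed and is enough. We do not claim that this mechanism explains the gaps observed on small benchmark instances.

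Some restriction on the setup magnitude is unavoidable in Theorem 1, since both pure rules are stable when $\lambda(\bar p+\Delta)<1$. We have not tried to make $\sigma$ small.

The construction also relies on empty space between the stations. It does not decide the stability of the pure rules for a density that is positive on a convex region, and in particular for the uniform square. Theorem 1 does show that, at large magnitudes, stability there would not survive the addition of a small mass outside the square. Finally, Theorem 4 is proved only for flow shops, and its extension to job shops with random routes is open.
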